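# SHORT PROOFS OF CONVERGENCE THEOREMS FOR CUTTER MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give direct proofs of the four convergence theorems of Aoyama and Kohsaka for cutter mappings of type (P) with a common fixed point. Their hybrid projection theorem, in a smooth and uniformly convex space under the condition (Z2), follows from one estimate for the diameter of a cap of a ball. Their two theorems for a finite family in a 2-uniformly convex space follow from the three-point identity, with smoothness in place of uniform smoothness. For completeness, we also prove their shrinking projection theorem, under the Kadec–Klee property and the condition (Z3), by a standard direct argument.

*Key words and phrases.* Banach space, common fixed point, cutter mapping of type (P), Halpern iteration, hybrid projection method.

## 1. Introduction

The purpose of this note is to simplify the proofs of the convergence theorems of Aoyama and Kohsaka [3] without adding any assumption.

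Let $C$ be a nonempty subset of a smooth Banach space $E$ with duality mapping $J$. Following Kimura and Saejung [13], we call $T\colon C\to E$ a cutter mapping of type (P) if its fixed point set $\mathcal F(T)$ is nonempty and
$$\langle Tx-u,J(x-Tx)\rangle\ge 0\qquad(x\in C,\ u\in\mathcal F(T)).\tag{1.1}$$
Metric projections and subgradient projections are examples.

All the applications in [3] rest on its Theorems 3.3, 3.4, 4.1, and 4.3. We regard the hybrid projection theorem [3, Theorem 4.1] as the main one, but we prove all four.

The hybrid method goes back to Haugazeau; see Bauschke and Combettes [7] for cutters in Hilbert spaces and Combettes [8] for outer approximations in Banach spaces. The proof in [3] relies on a convergence lemma of Aoyama, Kohsaka, and Takahashi [4, Lemma 3.1]. The proofs known to us contain two separate convergence arguments. The first gives $x_{n+1}-x_n\to0$. The second identifies all weak cluster points and then passes from weak to strong convergence. See [9, Section 4.3] and [14, Theorem 3.1] for recent treatments in Hilbert spaces. Here one estimate does both jobs: the points $x_n$, $x_{n+1}$, and the desired limit lie in the same cap of a ball, and the diameters of these caps tend to zero.

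The theorems for a finite family are obtained in [3] through the theory of strongly relatively nonexpansive mappings. That route needs a theorem on compositions, a weak convergence theorem from [5], and a Halpern type theorem of Aoyama, Kimura, and Kohsaka [2], whose proof uses lemmas of Maingé [15] and Xu [20]. We use none of these results. We also use no property of the generalized projection beyond its definition.

For the shrinking projection theorem we claim no new idea. We only replace the appeal to Tsukada's theorem [19] by the standard argument for a decreasing sequence of sets.

Section 2 fixes notation and proves a few elementary facts. Section 3 treats finite families, and Section 4 treats sequences of mappings. The proof of the main theorem, Theorem 4.1, can be read immediately after (2.3).

## 2. Preliminaries

In what follows, $E\neq\{0\}$ is a smooth, strictly convex, and reflexive real Banach space, and $I$ is its identity mapping. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

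We use the following textbook facts [17]. Bounded sequences have weak cluster points, and closed convex sets are weakly closed. The duality mapping $J\colon E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. A nonempty closed convex set $K$ has a unique point $P_K(x)$ nearest to a given $x\in E$.

The space $E$ is uniformly convex if the nondecreasing function
$$\delta_E(\varepsilon)=\inf\Big\{1-\frac{\|a+b\|}{2}:\|a\|\le1,\ \|b\|\le1,\ \|a-b\|\ge\varepsilon\Big\}$$
is positive on $(0,2]$. Uniform convexity implies strict convexity and reflexivity. The space has the Kadec–Klee property if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ together imply $z_n\to z$.

For $a,b\in E$, define the closed convex set
$$H(a,b)=\{z\in E:\langle b-z,J(a-b)\rangle\ge0\}.$$
Its defining inequality can be written as $\|a-b\|^2\le\langle a-z,J(a-b)\rangle$. Hence
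$$\|a-b\|\le\|a-z\|\qquad(z\in H(a,b)).\tag{2.1}$$
If $K$ is nonempty, closed, and convex, then
$$K\subset H(a,P_K(a)).\tag{2.2}$$
Indeed, for $b=P_K(a)$ and $z\in K$, the function $t\mapsto\|a-b+t(b-z)\|^2$ on $[0,1]$ is least at $0$, where its derivative is $2\langle b-z,J(a-b)\rangle$.

As in the Hilbert space case [7], a cutter mapping $T\colon C\to E$ of type (P) satisfies
$$\mathcal F(T)=C\cap\bigcap_{y\in C}H(y,Ty).\tag{2.3}$$
One inclusion is (1.1), and the other holds because $z\in H(z,Tz)$ forces $z=Tz$ by (2.1). Thus $\mathcal F(T)$ is closed and convex whenever $C$ is.

The rest of this section is needed only for Section 3. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
The sublevel sets of $\phi(\cdot,y)$ are bounded, closed, and convex. The generalized projection $Q_K(y)$ is the unique minimizer of $\phi(\cdot,y)$ over a nonempty closed convex set $K$; see [1, 12]. Expanding both sides gives the three-point identity
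$$\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle y-u,Jx-Jy\rangle.\tag{2.4}$$
For $T\colon E\to E$, let $\hat{\mathcal F}(T)$ be the set of weak limits of sequences $\{z_n\}$ with $z_n-Tz_n\to0$. We call $J$ weakly sequentially continuous if $z_n\rightharpoonup z$ implies that $Jz_n$ converges weakly* to $Jz$.

The space $E$ is 2-uniformly convex if $\inf_{0<\varepsilon\le2}\delta_E(\varepsilon)/\varepsilon^2>0$. Equivalently [6], there is $\mu\ge1$ such that
$$\|a\|^2+\|b\|^2-2\Big\|\frac{a+b}2\Big\|^2\ge\frac{\|a-b\|^2}{2\mu^2}\qquad(a,b\in E).\tag{2.5}$$
The least such $\mu$ is denoted by $\mu_E$. The substitution $a=x+y$, $b=x-y$ shows that this is the constant used in [3]. The next inequality is known (see [3, Lemma 2.1]), and we include a proof.

**Lemma 2.1.** *If $E$ is 2-uniformly convex, then $\phi(a,b)\ge\|a-b\|^2/\mu_E^2$ for all $a,b\in E$.*

*Proof.* Let $\kappa\in[0,\infty)$ be the infimum of $\phi(a,b)/\|a-b\|^2$ over $a\ne b$. With $z=(a+b)/2$, (2.5) gives
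$$\phi(a,b)=2\phi(z,b)+\|a\|^2+\|b\|^2-2\|z\|^2\ge\frac{\kappa+\mu_E^{-2}}2\,\|a-b\|^2.$$
Hence $\kappa\ge(\kappa+\mu_E^{-2})/2$, that is, $\kappa\ge\mu_E^{-2}$. □

## 3. Convergence theorems for a finite family of cutter mappings

In this section, we prove [3, Theorems 3.3 and 3.4] in the following setting:

- $E$ is smooth and 2-uniformly convex, and $0<\beta<2/\mu_E^2$;
- $T_1,\dots,T_m\colon E\to E$ are cutter mappings of type (P) with $\hat{\mathcal F}(T_i)=\mathcal F(T_i)$ for each $i$, and $F=\bigcap_{i=1}^m\mathcal F(T_i)$ is nonempty;
- $S_i=J^{-1}\big(J-\beta J(I-T_i)\big)$ and $U=S_1S_2\cdots S_m$.

The computation in the following lemma is that of [3, (3.2)], except that we keep a square which is discarded there. This square controls $\|y-T_iy\|$, so uniform smoothness is not needed.

**Lemma 3.1.** *There is a function $R\colon E\to[0,\infty)$ with the following properties:*

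(i) *$\phi(u,Ux)+R(x)\le\phi(u,x)$ for all $u\in F$ and $x\in E$;*

(ii) *if $R(z_n)\to0$ and $Uz_n\rightharpoonup w$, then $w\in F$.*

*Proof.* Let $u\in F$ and $y\in E$, and put $s=\|y-S_iy\|$ and $t=\|y-T_iy\|$. By (1.1), $\langle y-u,J(y-T_iy)\rangle\ge t^2$. Hence (2.4) and Lemma 2.1 give
$$\begin{aligned}
\phi(u,y)-\phi(u,S_iy)&=\phi(S_iy,y)+2\beta\langle S_iy-u,J(y-T_iy)\rangle\\
&\ge\mu_E^{-2}s^2+2\beta(t^2-st)\\
&=(\mu_E^{-2}-\beta/2)s^2+2\beta(t-s/2)^2.
\end{aligned}$$
This quadratic form is positive definite, so it is at least $c(s^2+t^2)$ for some $c>0$ depending only on $\beta$ and $\mu_E$.

Put $V_m=I$ and $V_{i-1}=S_iV_i$, so that $V_0=U$, and define
$$R(x)=c\sum_{i=1}^m\big(\|V_ix-V_{i-1}x\|^2+\|V_ix-T_iV_ix\|^2\big).$$
Summing the above inequalities with $y=V_ix$ gives (i). Under the assumptions of (ii), we have $V_iz_n\rightharpoonup w$ and $V_iz_n-T_iV_iz_n\to0$ for each $i$. Thus $w\in\hat{\mathcal F}(T_i)=\mathcal F(T_i)$ for each $i$. □

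We first prove the weak convergence theorem. The customary argument shows that $\{Q_F(x_n)\}$ is a Cauchy sequence and then identifies its limit by a variational inequality; compare [5, 11]. The single inequality (3.1) replaces both steps.

**Theorem 3.2** (cf. [3, Theorem 3.3])**.** *In the setting of this section, suppose that $J$ is weakly sequentially continuous. Let $x_1\in E$ and $x_{n+1}=Ux_n$ for $n\in\mathbb N$. Then $\{Q_F(x_n)\}$ converges strongly, and $\{x_n\}$ converges weakly to the same point.*

*Proof.* By Lemma 3.1(i), $\{\phi(u,x_n)\}$ is nonincreasing for every $u\in F$, the sequence $\{x_n\}$ is bounded, and $R(x_n)\to0$. Suppose that $x_{k_j}\rightharpoonup w$. Since $x_k=Ux_{k-1}$, Lemma 3.1(ii) gives $w\in F$.

Put $q_n=Q_F(x_n)$. For $k\ge n$, we have $\phi(q_n,x_k)\le\phi(q_n,x_n)\le\phi(w,x_n)$, and so (2.4) gives
$$\phi(q_n,w)+\phi(w,x_k)+2\langle w-q_n,Jx_k-Jw\rangle\le\phi(w,x_n).$$
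Letting $k=k_j\to\infty$, we obtain
$$\phi(q_n,w)\le\phi(w,x_n)-\lim_{k\to\infty}\phi(w,x_k).\tag{3.1}$$
The right side tends to $0$, so $q_n\to w$ by Lemma 2.1. Thus every weak cluster point of the bounded sequence $\{x_n\}$ equals $\lim_nq_n$. □

We next prove the strong convergence theorem, for which no continuity of $J$ is assumed.

**Theorem 3.3** (cf. [3, Theorem 3.4])**.** *In the setting of this section, let $\{\alpha_n\}\subset(0,1]$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $v,x_1\in E$ and*
$$x_{n+1}=J^{-1}\big(\alpha_nJv+(1-\alpha_n)JUx_n\big)\qquad(n\in\mathbb N).$$
*Then $x_n\to Q_F(v)$.*

*Proof.* Put $q=Q_F(v)$, $d=\phi(q,v)$, and $a_n=\phi(q,x_n)$. Write (2.4) with $u=q$ and $y=x_{n+1}$, once for $x=v$ and once for $x=Ux_n$. When these identities are added with weights $\alpha_n$ and $1-\alpha_n$, the pairings cancel:
$$\alpha_nd+(1-\alpha_n)\phi(q,Ux_n)=a_{n+1}+\alpha_n\phi(x_{n+1},v)+(1-\alpha_n)\phi(x_{n+1},Ux_n).$$
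By Lemma 3.1(i), it follows that
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n(d-b_n),\tag{3.2}$$
where
$$b_n=\phi(x_{n+1},v)+\frac{1-\alpha_n}{\alpha_n}\big(\phi(x_{n+1},Ux_n)+R(x_n)\big).$$

We claim that $\liminf_nb_n\ge d$. Otherwise $b_n\le d'<d$ along a subsequence. There $\phi(x_{n+1},v)\le d'$, so along a further subsequence $x_{n+1}\rightharpoonup w$ with $\phi(w,v)\le d'$. Since $(1-\alpha_n)/\alpha_n\to\infty$, both $\phi(x_{n+1},Ux_n)$ and $R(x_n)$ tend to $0$ along it. Lemma 2.1 gives $Ux_n\rightharpoonup w$ along it, and Lemma 3.1(ii) gives $w\in F$. This contradicts $d=\min_{u\in F}\phi(u,v)$.

Let $\varepsilon>0$. By the claim and (3.2), there is $N$ such that $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for $n\ge N$. Hence
$$a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\alpha_k)\qquad(n\ge N).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $a_n\to0$, and $x_n\to q$ by Lemma 2.1. □

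**Remark 3.4.** The last paragraph is the usual proof of the case of Xu's lemma [20] needed here. Absorbing a residual divided by $\alpha_n$ into such a recursion is a device we recall from work on Halpern type methods in Hilbert spaces, and we do not claim it. See [16] for a related general lemma on real sequences.

The further saving comes from keeping $\phi(x_{n+1},v)$ and $\phi(x_{n+1},Ux_n)$ in (3.2). The first term supplies both the weak compactness and the contradiction, and the second ties $x_{n+1}$ to $Ux_n$. Unlike the proof in [2], which treats a more general setting, ours therefore needs no preliminary bound on $\{x_n\}$, no variational inequality for $Q_F$, and no analysis of the indices at which $\{a_n\}$ increases.

## 4. Convergence theorems for a sequence of cutter mappings

In this section, we prove [3, Theorems 4.1 and 4.3] in the following setting:

- $E$ is smooth, strictly convex, and reflexive, and $x\in E$;
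- $C$ is a nonempty closed convex subset of $E$;
- $T_n\colon C\to E$ ($n\in\mathbb N$) are cutter mappings of type (P), and $F=\bigcap_n\mathcal F(T_n)$ is nonempty.

By (2.3), $P_F(x)$ is defined. The two conditions on $\{T_n\}$ used in [3] are as follows.

**(Z2)** If $\{z_n\}\subset C$ is bounded, $z_n-T_nz_n\to0$, and $z_n-z_{n+1}\to0$, then all weak cluster points of $\{z_n\}$ lie in $F$.

**(Z3)** If $\{z_n\}\subset C$, $z_n\to p$, and $z_n-T_nz_n\to0$, then $p\in F$.

**Theorem 4.1** ([3, Theorem 4.1])**.** *In the setting of this section, let $x_1=P_C(x)$ and*
$$\begin{cases}C_n=C\cap H(x_n,T_nx_n);\\ D_n=C\cap H(x,x_n);\\ x_{n+1}=P_{C_n\cap D_n}(x)\end{cases}$$
*for $n\in\mathbb N$. Then:*

(i) *the sequence $\{x_n\}$ is well defined, and $F\subset C_n\cap D_n$ for every $n$;*

(ii) *if $E$ is uniformly convex and (Z2) holds, then $x_n\to P_F(x)$.*

*Proof.* (i) By (2.2), $F\subset C=D_1$. Suppose that $x_n\in C$ is defined and $F\subset D_n$. By (1.1), the closed convex set $C_n\cap D_n$ contains $F$. So $x_{n+1}$ is defined, and $F\subset C_n\cap D_n\subset D_{n+1}$ by (2.2).

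(ii) Put $r_n=\|x-x_n\|$. By (2.1), every point of $D_n$ is at distance at least $r_n$ from $x$. Since $D_n$ contains $x_{n+1}$ and $F$, the sequence $\{r_n\}$ is nondecreasing, with limit $r\le\operatorname{dist}(x,F)$. Consider the caps
$$K_n=\{z\in D_n:\|x-z\|\le r\}.$$
If $y,z\in K_n$ are distinct, then $r>0$ and their midpoint lies in $D_n$, so
$$r_n\le\Big\|x-\frac{y+z}2\Big\|\le r-r\,\delta_E\Big(\frac{\|y-z\|}r\Big).$$
Since $r_n\to r$, uniform convexity gives $\operatorname{diam}K_n\to0$.

Both $x_n$ and $x_{n+1}$ lie in $K_n$, and $x_{n+1}\in H(x_n,T_nx_n)$. Hence (2.1) gives
$$\|x_n-T_nx_n\|\le\|x_n-x_{n+1}\|\le\operatorname{diam}K_n\to0.$$
Take one weak cluster point $w$ of the bounded sequence $\{x_n\}$. Then $w\in F$ by (Z2), and $\|x-w\|\le r\le\operatorname{dist}(x,F)$. Thus $w=P_F(x)$, and $w\in K_n$ for every $n$. Therefore $\|x_n-w\|\le\operatorname{diam}K_n\to0$. □

**Remark 4.2.** It is classical that thin caps of a uniformly convex ball have small diameter, and uniform convexity already underlies the analysis of outer approximations in [8]. The simplification lies in cutting all the sets $D_n$ with the ball of the limiting radius $r$. A single weak cluster point then belongs to every cap. There is no need to prove weak convergence of the sequence or to invoke the Kadec–Klee property.

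We finish with the shrinking projection method of Takahashi, Takeuchi, and Kubota [18]; see Ibaraki and Saejung [10] for a version with errors. In the proof of (ii), the first paragraph is the standard proof of the decreasing case of Tsukada's theorem [19], and the second follows [3].

**Theorem 4.3** ([3, Theorem 4.3])**.** *In the setting of this section, let $x_1\in C$, $C_1=C$, and*
$$\begin{cases}C_{n+1}=C_n\cap H(x_n,T_nx_n);\\ x_{n+1}=P_{C_{n+1}}(x)\end{cases}$$
*for $n\in\mathbb N$. Then:*

(i) *the sequence $\{x_n\}$ is well defined, and $F\subset C_n$ for every $n$;*

(ii) *if $E$ has the Kadec–Klee property and (Z3) holds, then $x_n\to P_F(x)$.*

*Proof.* (i) By (1.1) and induction, each $C_n$ is a closed convex set containing $F$.

(ii) Put $K=\bigcap_nC_n$ and $p=P_K(x)$. Then $\|x-x_n\|\le\|x-p\|$ for $n\ge2$. Since $x_n\in C_k$ for $n\ge k$, each weak cluster point of $\{x_n\}$ lies in $K$. It is no farther from $x$ than $p$ is, so it equals $p$. Hence $x_n\rightharpoonup p$, and weak lower semicontinuity of the norm gives $\|x-x_n\|\to\|x-p\|$. The Kadec–Klee property yields $x_n\to p$.

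Since $p\in H(x_n,T_nx_n)$, (2.1) gives $\|x_n-T_nx_n\|\le\|x_n-p\|\to0$. Thus $p\in F$ by (Z3). As $F\subset K$, we conclude that $p=P_F(x)$. □

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, Lecture Notes in Pure and Appl. Math. **178**, Dekker, New York, 1996, pp. 15–50.

[2] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim. **3** (2012), 67–77; arXiv:1202.1628.

[3] K. Aoyama and F. Kohsaka, *Cutter mappings and subgradient projections in Banach spaces*, Linear Nonlinear Anal. **3** (2017), 457–473.

[4] K. Aoyama, F. Kohsaka and W. Takahashi, *Strong convergence theorems for a family of mappings of type (P) and applications*, Nonlinear Analysis and Optimization, Yokohama Publishers, Yokohama, 2009, pp. 1–17.

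[5] K. Aoyama, F. Kohsaka and W. Takahashi, *Strongly relatively nonexpansive sequences in Banach spaces and applications*, J. Fixed Point Theory Appl. **5** (2009), 201–224.

[6] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[7] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[8] P. L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim. **38** (2000), 538–565.

[9] P. L. Combettes, *The geometry of monotone operator splitting methods*, arXiv:2310.08443.

[10] T. Ibaraki and S. Saejung, *On shrinking projection method for cutter type mappings with nonsummable errors*, J. Inequal. Appl. **2023** (2023):92.

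[11] S. Kamimura, F. Kohsaka and W. Takahashi, *Weak and strong convergence theorems for maximal monotone operators in a Banach space*, Set-Valued Anal. **12** (2004), 417–429.

[12] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[13] Y. Kimura and S. Saejung, *Strong convergence for a common fixed point of two different generalizations of cutter operators*, Linear Nonlinear Anal. **1** (2015), 53–65.

[14] J. I. Madariaga, *An abstract stochastic Haugazeau method for best approximation*, arXiv:2603.00891.

[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[16] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

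[17] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

[18] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[19] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory **40** (1984), 301–309.

[20] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.
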